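\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Spurious Local Minima of ICA for Super-Gaussian and Log-Concave Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infomax and maximum likelihood are generally trusted to solve Independent Component Analysis (ICA) when the sources are super-Gaussian, and the familiar examples of spurious local minima rely on multimodal sources. We study the population landscape for i.i.d.\ symmetric unimodal sources and show that spurious minima exist, even when the model density is exactly correct. For Student sources with $2<\nu<3$ degrees of freedom, both Infomax and the exact likelihood have nondegenerate local minima at which every output mixes $\sqrt{2d}$ of the $d$ sources with equal weights, for infinitely many $d$. These mixtures also attract symmetric FastICA. The exponent is sharp, since for $\nu>3$ no dimension admits a sufficiently diffuse local minimum. For symmetric $\alpha$-stable sources, mutual information itself has spurious minima in some dimension if and only if $\alpha>1$, and a light-tailed example exists for $d=7$. Finally, the densities whose own likelihood has spurious minima are dense among symmetric log-concave densities. The proofs reduce stability to a rigidity property of sparse orthogonal matrices, which we obtain from expander graphs over finite fields.
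\end{abstract}

\section{Introduction}

In Independent Component Analysis one observes $As$, where $A$ is an unknown invertible matrix and $s\in\RR^d$ has independent non-Gaussian coordinates, called sources \cite{C94}. The goal is to find a matrix $B$ such that the outputs $BAs$ are the sources, up to order and scale. The usual criteria depend on $B$ only through $W=BA$, up to an additive constant. Writing $w_1,\dots,w_d$ for the rows of $W$, the two basic ones are:
\begin{itemize}
\item the negative log-likelihood under a model density proportional to $e^{-G}$,
\begin{equation}\label{eq:L}
L(W)=\sum_{i=1}^d \EE\, G(\ip{w_i}{s})-\log|\det W|;
\end{equation}
\item the mutual information of the outputs, where $\mathrm{h}$ denotes differential entropy,
\begin{equation}\label{eq:I}
\MI(W)=\sum_{i=1}^d \mathrm{h}(\ip{w_i}{s})-\log|\det W|-\sum_{j=1}^d \mathrm{h}(s_j).
\end{equation}
\end{itemize}
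The choice $G=\log\cosh$ in \eqref{eq:L} gives Infomax \cite{BS95,C97}. Neither criterion is convex, and both are minimized by local search. We call $W$ \emph{separating} if each row has exactly one nonzero entry. A local minimum that is not separating is \emph{spurious}.

Local stability of the separating points is well understood \cite{ACC97,C98}. For super-Gaussian sources, the stability conditions leave much freedom in the model density. This is the standard justification for applying Infomax to heavy-tailed data \cite{AGCB19,C22}. The \emph{one-bit-matching conjecture} \cite{XCA98,LCX04} expresses the same expectation: separation should succeed once the model has the correct signs of kurtosis. Its landscape form, that every local optimum separates, was established in \cite{MLX05} for two sources and a moment-based surrogate of \eqref{eq:L}.

More is known when sources are extracted one at a time. The kurtosis contrast then has no spurious optima \cite{DL95}. Similar statements hold for other contrasts when the sources are strongly super-Gaussian or strongly sub-Gaussian \cite{BGR80,PKM10}. On the negative side, entropy and mutual information can have spurious minima for \textbf{multimodal} sources \cite{PV05,VPV07}. Likewise, FastICA \cite{H99} with the $\tanh$ nonlinearity can have spurious attractors for \textbf{asymmetric bimodal} sources \cite{W14}. These failures are already visible with two sources.

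This leaves the case for which the methods were designed. Suppose that the sources are i.i.d., symmetric, unimodal and super-Gaussian, and suppose even that their density is known. Is every local minimum of \eqref{eq:L} or \eqref{eq:I} separating? The same question arises for log-concave sources, whose exact likelihood makes every term of the sum in \eqref{eq:L} convex. We answer both questions in the negative.

\subsection{Our results and techniques}

Our super-Gaussian sources are Gaussian scale mixtures. The \emph{admissible} losses $G$ of Definition \ref{def:adm} include $\log\cosh$ and every Student negative log-density. The first theorem therefore covers both Infomax and the exact likelihood of Student sources. A matrix is \emph{$\delta$-diffuse} if $\norm{w_i}_\infty\le\delta\norm{w_i}_2$ for all $i$.

\begin{theorem}[Power-law sources]\label{thm:power}
Let the sources be i.i.d.\ Gaussian scale mixtures with density $p(y)\sim C|y|^{-1-\nu}$ as $|y|\to\infty$, where $C>0$ and $\nu>2$. Let $G$ be admissible.
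\begin{enumerate}
\item[(a)] Suppose that $\nu<3$. For every sufficiently large power of two $q$ and every multiple $d$ of $q^2/2$, there are $\sigma>0$ and a $d\times d$ orthogonal matrix $U$ with entries in $\{0,\pm q^{-1/2}\}$ such that $\sigma U$ is a local minimum of $L$ with positive definite Hessian. If the sources have unit variance, then $U$ is also an attracting fixed point of symmetric FastICA with nonlinearity $G'$.
\item[(b)] Suppose that $\nu>3$. There is $\delta>0$, depending only on $p$ and $G$, such that in every dimension the Hessian of $L$ has a negative eigenvalue at every $\delta$-diffuse critical point.
\end{enumerate}
\end{theorem}

Mutual information amounts to refitting the model density to each output. The next theorem shows that this does not remove the problem, and that a small dimension suffices.

\begin{theorem}[Stable sources and mutual information]\label{thm:stable}
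Let the sources be i.i.d.\ symmetric $\alpha$-stable with $0<\alpha<2$. Then $\MI$ has a spurious local minimum in some dimension if and only if $\alpha>1$. For $\alpha>7/4$ one can take $d=7$. Moreover, there is a Gaussian scale mixture with bounded scale such that, for seven i.i.d.\ sources with this law, both $\MI$ and the Infomax objective have spurious local minima.
\end{theorem}

\begin{theorem}[Log-concave sources]\label{thm:logconcave}
Let $p_0$ be an even log-concave density on $\RR$ and let $\delta>0$. There are a dimension $d$ and a smooth, positive, even, log-concave density $p$ with $\norm{p-p_0}_{L^1}<\delta$ for which the following holds. For i.i.d.\ sources with density $p$ and the exact loss $G=-\log p$, the objective $L$ has a $\delta$-diffuse spurious local minimum with positive definite Hessian.
\end{theorem}

\begin{remark}
A minimum with positive definite Hessian attracts gradient descent and natural gradient descent with small steps from an open set. Any random initialization of full support thus fails with positive probability, although we do not claim that this probability is large. By the uniform law of large numbers, the empirical objective almost surely has a nearby local minimum for all large sample sizes. Part (b) of Theorem \ref{thm:power} excludes only diffuse minima, and the case $\nu=3$ is not decided.
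\end{remark}

The mechanism differs from that of the multimodal examples. For Gaussian scale mixtures and admissible losses, the contrast of a \textbf{single} output has no spurious minimum on the sphere (Remark \ref{rem:oneunit}). Our minima arise because the outputs \textbf{obstruct one another}. No row can concentrate on a source unless other rows take in sources that they currently exclude.

\paragraph{Technical Overview}
We examine orthogonal matrices whose nonzero entries all have the same magnitude. After rescaling, they are critical points by symmetry. A row can be perturbed inside its support, which purifies the output and tends to lower the objective, or outside its support, which tends to raise it. We call the matrix \emph{rigid} if every infinitesimal rotation must spend a fixed share of its energy outside the support. Lemma \ref{lem:criterion} turns this into a single inequality between three curvatures and a rigidity parameter $\eta$.

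Rigidity follows from a spectral gap in a graph on the nonzero entries. A construction in characteristic two gives $\eta\to0$, so that almost half of the energy must leave the support. For power-law sources with $\nu<4$, the ratio of the gain inside to the cost outside tends to $\nu-2$, which explains the threshold $\nu=3$. For the converse we use a rank-two perturbation built from one row and one column.

\section{Background}

\subsection{Source Model}
The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and $Z$ denotes a standard normal variable. The sources are always i.i.d.\ and symmetric. Hence
\[
F(w):=\EE\,G(\ip{w}{s})
\]
is invariant under permutations and sign changes of the coordinates of $w$.

\begin{definition}[Gaussian scale mixture]
A source is a Gaussian scale mixture if it has the law of $\sqrt V Z$, where $V>0$ is nonconstant and independent of $Z$. It has bounded scale if $V$ is bounded.
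\end{definition}

Such a source is symmetric and unimodal, and its excess kurtosis is positive whenever it is defined. Its characteristic function $\chi(t)=\EE e^{-Vt^2/2}$ is positive. Student laws and symmetric $\alpha$-stable laws with $\alpha<2$ are examples.

\subsection{Losses and FastICA}

\begin{definition}[Admissible loss]\label{def:adm}
An even $C^2$ function $G$ is admissible if
\begin{enumerate}
\item $G''(y)=\int_0^\infty\cos(\omega y)\rho(\omega)\,d\omega$ for some $\rho\ge0$ with $\int_0^\infty(1+\omega^2)\rho(\omega)\,d\omega<\infty$;
\item $yG'(y)$ has positive derivative on $(0,\infty)$ and exceeds $1$ for large $y$.
\end{enumerate}
\end{definition}

The first condition holds for $\log\cosh y$ with $\rho(\omega)=\omega/\sinh(\pi\omega/2)$, and for $\log(1+y^2)$ with $\rho(\omega)=2\omega e^{-\omega}$. It is preserved by rescaling. Checking the second condition directly shows that $\log\cosh y$, the logistic loss $2\log\cosh(y/2)$ and the Student loss $\frac{\nu+1}{2}\log(1+y^2/\nu)$ are admissible.

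For sources of unit variance, symmetric FastICA \cite{H99} acts on orthogonal matrices by
\begin{equation}\label{eq:fastica}
W\mapsto (MM^T)^{-1/2}M,\qquad\text{where row $i$ of $M$ is }\ \EE[G''(\ip{w_i}{s})]\,w_i-\nabla F(w_i).
\end{equation}
The opposite sign convention for $M$ only changes the signs of the iterates.

\begin{remark}[A single output]\label{rem:oneunit}
For a Gaussian scale mixture of finite variance and an admissible loss,
\[
F(w)=G(0)+\int_0^\infty\Big(1-\EE\, e^{-\frac{\omega^2}{2}\sum_jw_j^2V_j}\Big)\frac{\rho(\omega)}{\omega^2}\,d\omega .
\]
This is a strictly concave function of $(w_1^2,\dots,w_d^2)$. Its local minima on a sphere therefore lie on the coordinate axes, in agreement with \cite{BGR80,PKM10}. In particular, $L(\sigma U)>L(\sigma I)$ in Theorem \ref{thm:power}(a).
\end{remark}

\section{Properties of the Objective at Weighing Matrices}

In this paper a \emph{weighing matrix of weight $k\ge2$} is an orthogonal matrix $U$ with entries in $\{0,\pm k^{-1/2}\}$. Each of its rows $u_i$, and each of its columns, has $k$ nonzero entries. We write $S$ for the set of nonzero positions. Orthogonal matrices built from designs have also been studied as critical points of entrywise norms on the orthogonal group \cite{BN13}.

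\subsection{A Stability Criterion}

The map $J(X)=UX^TU$ is a self-adjoint involution on matrices, and
\begin{equation}\label{eq:logdet}
-\log|\det(\sigma U+X)|=-d\log\sigma-\frac{\ip{U}{X}}{\sigma}+\frac{\ip{X}{JX}}{2\sigma^2}+O(\norm X^3).
\end{equation}
The operator $P_T=(\mathrm{Id}-J)/2$ is the orthogonal projection onto the tangent space of the orthogonal group at $U$. Let $P_S$ be the orthogonal projection onto the matrices supported on $S$.

\begin{definition}[Rigidity]
For $\eta\in[0,1)$, a weighing matrix is $\eta$-rigid if $\ip{X}{JX}\ge-\eta\norm X^2$ for every $X$ supported on $S$.
\end{definition}

In terms of operator norms, this says that
\begin{equation}\label{eq:angle}
\norm{P_TP_S}_{\rm op}^2=\norm{P_SP_T}_{\rm op}^2=\norm{P_TP_SP_T}_{\rm op}\le\frac{1+\eta}{2}.
\end{equation}
A block-diagonal sum of copies of an $\eta$-rigid matrix is $\eta$-rigid, because $J$ acts block by block on matrices supported on $S$.

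Given a row $u$ of $U$, we split a vector orthogonally as $x=x^0+x^1+x^2$. Here $x^0$ vanishes on the support of $u$, the part $x^1$ is supported there and is orthogonal to $u$, and $x^2$ is parallel to $u$. Splitting each row of a matrix gives $X=X^0+X^1+X^2$.

\begin{lemma}[Stability criterion]\label{lem:criterion}
Let $U$ be $\eta$-rigid, let $\sigma>0$ and put $c=\sigma^{-2}$. Suppose that at each $w=\sigma u_i$ a function $f$ satisfies
\begin{equation}\label{eq:expansion}
f(w+x)\ge f(w)+c\ip wx+\tfrac12\big(a\norm{x^0}^2+b\norm{x^1}^2+r\norm{x^2}^2\big)-o(\norm x^2),
\end{equation}
where $a\ge b>0$ and
\begin{equation}\label{eq:criterion}
ab-c^2>\eta\,c\,(a-b).
\end{equation}
Then for some $\kappa>0$, the function $\Phi(W)=\sum_if(w_i)-\log|\det W|$ satisfies
\[
\Phi(\sigma U+X)-\Phi(\sigma U)\ge\kappa\norm{X^0+X^1}^2+\tfrac12(r+c)\norm{X^2}^2-o(\norm X^2).
\]
In particular, if $f$ is $C^2$ and $r>-c$, then $\sigma U$ is a local minimum with positive definite Hessian.
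\end{lemma}

\begin{proof}
The linear terms in \eqref{eq:logdet} and \eqref{eq:expansion} cancel. Twice the quadratic term is
\[
Q(X)=a\norm{X^0}^2+b\norm{X^1}^2+r\norm{X^2}^2+c\ip X{JX}.
\]
We have $X^2=DU$ with $D$ diagonal, so $JX^2=X^2$ and $P_TX^2=0$. Put
\[
Y=P_TX=P_T(X^0+X^1),\qquad E=(a+c)\norm{X^0}^2+(b+c)\norm{X^1}^2 .
\]
Since $\ip X{JX}=\norm X^2-2\norm Y^2$, we get $Q(X)=E+(r+c)\norm{X^2}^2-2c\norm Y^2$.

Now $\norm Y^2=\ip{X^0}{Y-P_SY}+\ip{X^1}{P_SY}$. The Cauchy--Schwarz inequality, followed by \eqref{eq:angle} and $a\ge b$, gives
\[
\norm Y^4\le E\left(\frac{\norm{Y-P_SY}^2}{a+c}+\frac{\norm{P_SY}^2}{b+c}\right)
\le\frac{E\norm Y^2}{2}\left(\frac{1-\eta}{a+c}+\frac{1+\eta}{b+c}\right).
\]
Hence $2c\norm Y^2\le\Gamma E$, where $\Gamma=\frac{c(1-\eta)}{a+c}+\frac{c(1+\eta)}{b+c}$. After clearing denominators, $\Gamma<1$ is exactly \eqref{eq:criterion}. We may take $\kappa=(1-\Gamma)(b+c)/2$.
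\end{proof}

For $\eta=0$, condition \eqref{eq:criterion} reads $(a/c)(b/c)>1$. This has the form of the classical pairwise stability condition at a separating point \cite{ACC97,C98}. Here the two factors describe the outside and the inside of one row's support.

\subsection{Construction of Rigid Matrices}

Suppose that the supports of any two distinct rows of $U$ share either $0$ or $2$ columns. The \emph{corner graph} of $U$ has vertex set $S$. It joins $(i,j)$ to $(i',j')$ when $i\ne i'$, $j\ne j'$, and both $(i,j')$ and $(i',j)$ lie in $S$. It is $(k-1)$-regular, since each other row that meets column $j$ supplies exactly one neighbor of $(i,j)$.

\begin{lemma}[Expansion implies rigidity]\label{lem:corner}
Let $\mathcal A$ be the adjacency matrix of the corner graph. If its eigenvalues on the orthogonal complement of the constant vector are at most $\lambda\in[0,k-1)$, then $U$ is $\frac{1+\lambda}{k}$-rigid.
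\end{lemma}

\begin{proof}
Let $\Sigma=\sqrt k\,U$. For $X$ supported on $S$, write $X_{ij}=\Sigma_{ij}z_{ij}$ with $z\in\RR^S$. Then
\[
k\ip X{JX}=\sum_{(i,j),(i',j')\in S}z_{ij}z_{i'j'}\,\Sigma_{ij}\Sigma_{ij'}\Sigma_{i'j'}\Sigma_{i'j}.
\]
The product of four signs is $1$ if $i=i'$ or $j=j'$. On an edge of the corner graph it is $-1$, because rows $i$ and $i'$ are orthogonal and share only the columns $j,j'$. In all other cases it is $0$. Therefore
\[
k\ip X{JX}=\sum_i\Big(\sum_jz_{ij}\Big)^2+\sum_j\Big(\sum_iz_{ij}\Big)^2-\norm z^2-\ip z{\mathcal Az}.
\]
Write $z=\bar z+z^\perp$, with $\bar z$ constant and $z^\perp$ of mean zero. By Cauchy--Schwarz, the first sum is at least $k\norm{\bar z}^2$. Also, $\norm z^2+\ip z{\mathcal Az}\le k\norm{\bar z}^2+(1+\lambda)\norm{z^\perp}^2$. Since $\norm z=\norm X$, the claim follows.
\end{proof}

The support in the next lemma is the classical semibiplane obtained from a projective plane of even order by factoring out an involution \cite{Hu78}. What we need is the spectral bound. Its proof adapts Kloosterman's fourth-moment argument \cite{K26}.

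\begin{lemma}[Arbitrarily rigid matrices]\label{lem:rigid}
For every power of two $q>16$ there is a $2q^{-1/4}$-rigid weighing matrix $U_q$ of order $q^2/2$ and weight $q$.
\end{lemma}

\begin{proof}
Let $\FF$ be the field with $q$ elements. Fix an additive character $e:\FF\to\{\pm1\}$ with $e(1)=-1$. Let $H=\ker e$, and let $\pi:\FF\to H$ be the additive projection with kernel $\{0,1\}$. Index both rows and columns by $\FF\times H$, and set
\[
(U_q)_{(g,h),(x,y)}=\begin{cases}q^{-1/2}e(gx),&y=h+\pi(gx),\\0,&\text{otherwise.}\end{cases}
\]
Each row has $q$ nonzero entries. Distinct rows with the same $g$ have disjoint supports. If $g\ne g'$, then rows $(g,h)$ and $(g',h')$ meet in exactly the two columns with $(g+g')x\in\{h+h',h+h'+1\}$. The products of their signs are $e((g+g')x)$, which equals $1$ in one of these columns and $-1$ in the other. Thus $U_q$ is orthogonal and has a corner graph.

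Label a position of $S$ by $(g,x,h)$. The row with first index $g+t$ that meets the same column has second index $h+\pi(tx)$. The other column common to the two rows has first index $x+1/t$. So the neighbors of $(g,x,h)$ are
\[
(g+t,\ x+1/t,\ h+\pi(tx)),\qquad t\in\FF^\times .
\]
For characters $\theta$ of $\FF$ and $\xi$ of $H$, consider the space of functions $\theta(g)\phi(x)\xi(h)$ with $\phi\in\RR^\FF$. These spaces give an orthogonal decomposition of $\RR^S$. Writing $\zeta=\xi\circ\pi$, we see that $\mathcal A$ acts on each of them by the symmetric operator
\[
(\mathcal M\phi)(x)=\sum_{t\ne0}\theta(t)\,\zeta(tx)\,\phi(x+1/t).
\]

Let $N$ be the number of $(t_1,\dots,t_4)\in(\FF^\times)^4$ with $\sum t_i=\sum1/t_i=0$. If $t_1=t_2$, then $t_3=t_4$. Otherwise $t_1+t_2=t_3+t_4\ne0$, and the second equation gives $t_1t_2=t_3t_4$, so that $\{t_3,t_4\}=\{t_1,t_2\}$. Hence $N\le3(q-1)^2$. There are two cases.
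\begin{itemize}
\item The character $\zeta$ is nontrivial. Expanding $\tr\mathcal M^4$ gives a sum over quadruples with $\sum1/t_i=0$ of terms $\pm\sum_x\zeta(x\sum t_i)$. Such a term vanishes unless $\sum t_i=0$. Therefore $\tr\mathcal M^4\le qN\le3q^3$.
\item The character $\zeta$ is trivial. The eigenvectors of $\mathcal M$ are the characters $\theta'$ of $\FF$, with eigenvalues $\mathrm{Kl}(\theta,\theta')=\sum_{t\ne0}\theta(t)\theta'(1/t)$. Orthogonality of characters gives $\sum_{\theta,\theta'}\mathrm{Kl}(\theta,\theta')^4=q^2N$. The pairs $(\theta(\mu\,\cdot),\theta'(\cdot/\mu))$, $\mu\in\FF^\times$, all give the same eigenvalue. They are distinct unless both characters are trivial, which corresponds to the constant vector. In every other case $\mathrm{Kl}(\theta,\theta')^4\le q^2N/(q-1)\le3q^3$.
\end{itemize}
Lemma \ref{lem:corner} now applies with $\lambda=(3q^3)^{1/4}$, and $(1+\lambda)/q\le2q^{-1/4}<1$.
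\end{proof}

\subsection{An Example in Dimension Seven}\label{sec:seven}

Let $U_{\rm Fano}$ be the $7\times7$ circulant matrix with first row
\[
\tfrac12(-1,\,1,\,1,\,0,\,1,\,0,\,0).
\]
It is a weighing matrix of weight $4$, and any two of its rows share two columns. Label position $(i,i+j)$ by $[i,j]$, where $i\in\mathbb Z_7$ and $j\in\{0,1,2,4\}$. In the corner graph, $[i,j]$ is joined to $[i\pm j,j]$ for $j\ne0$. The remaining edges join $[i,0]$ to $[i-4,1]$, $[i-1,2]$ and $[i-2,4]$. This is the Coxeter graph. Its eigenvalues are $3$ (simple), $2$, $\sqrt2-1$, $-1$ and $-1-\sqrt2$ \cite[Section 12.3]{BCN89}. By Lemma \ref{lem:corner}, $U_{\rm Fano}$ is $\frac34$-rigid.

\section{Power-Law Sources}

This section proves Theorem \ref{thm:power}. Let $v=\EE s_1^2$, $\psi=-\log\chi$ and $\bar\nu=\min(\nu,4)$. For $w\in\RR^d$, define a measure on $(0,\infty)$ by
\[
d\mu_w(\omega)=\rho(\omega)\prod_j\chi(\omega w_j)\,d\omega,
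\]
and set
\[
a(w)=\int v\,d\mu_w,\qquad b_j(w)=\int\psi''(\omega w_j)\,d\mu_w,\qquad c_j(w)=\int\frac{\psi'(\omega w_j)}{\omega w_j}\,d\mu_w .
\]
When $w_j=0$ the last ratio is read as $v$, so that $b_j=c_j=a$. The following lemma is proved in Appendix \ref{app:derivatives}.

\begin{lemma}[Derivatives at diffuse rows]\label{lem:derivatives}
Under the assumptions of Theorem \ref{thm:power}, the following hold. In the limits, the dimension may vary.
\begin{enumerate}
\item The function $F$ is $C^2$. With $g_\omega=(\psi'(\omega w_j))_j$,
\[
\partial_jF(w)=c_j(w)w_j,\qquad\nabla^2F(w)=\diag(b_j(w))-\int g_\omega g_\omega^T\,d\mu_w .
\]
\item Let $\norm w\to\sigma\in(0,\infty)$ and $\norm w_\infty\to0$. Then $a(w)$ tends to a positive limit depending on $\sigma$. Uniformly over $j$ with $w_j\ne0$, the difference $a(w)-c_j(w)$ is eventually positive and tends to $0$, and
\[
\frac{a(w)-b_j(w)}{a(w)-c_j(w)}\longrightarrow\bar\nu-1 .
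\]
\item For a unit vector $u$, the function $m_u(\sigma)=\ip{\sigma u}{\nabla F(\sigma u)}$ has positive derivative on $(0,\infty)$ and equals $1$ at exactly one point $\sigma(u)$. As $\norm u_\infty\to0$, this point tends to a constant $\sigma_*\in(0,\infty)$.
\end{enumerate}
\end{lemma}

\subsection{Existence of Diffuse Minima for $\nu<3$}

\begin{proof}[Proof of Theorem \ref{thm:power}(a)]
Let $U$ be a block-diagonal sum of copies of $U_q$, and let $\eta=2q^{-1/4}$. Take a row $u$ of $U$ and put $\sigma=\sigma(u)$ and $w=\sigma u$. Let $a=a(w)$, and let $b,c$ be the common values of $b_j(w),c_j(w)$ on the support of $u$. By symmetry, these numbers depend neither on the row nor on the number of blocks.

By part 1 of Lemma \ref{lem:derivatives}, $\nabla F(w)=cw$. The equation $m_u(\sigma)=1$ then gives $c=\sigma^{-2}$. Since $\psi'$ is odd, every $g_\omega$ is parallel to $u$. Hence \eqref{eq:expansion} holds for $f=F$ with these $a,b,c$ and with $r=u^T\nabla^2F(w)u$. Part 3 gives $\sigma(c+r)=m_u'(\sigma)>0$.

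Let $q\to\infty$ and write $\Delta=a-c$. By parts 2 and 3, we have $c\to\sigma_*^{-2}$, the number $\Delta$ is eventually positive and tends to $0$, and $a-b=(\nu-1+o(1))\Delta$. In particular, $a>b>0$ for large $q$. Moreover,
\[
ab-c^2=(c+\Delta)\big(c-(\nu-2+o(1))\Delta\big)-c^2=(3-\nu+o(1))\,c\Delta .
\]
It follows that
\[
\frac{ab-c^2}{c(a-b)}\longrightarrow\frac{3-\nu}{\nu-1}>0,
\]
whereas $\eta\to0$. So \eqref{eq:criterion} holds for large $q$, and Lemma \ref{lem:criterion} proves the claim about $L$.

For FastICA, let $v=1$ and evaluate $a,b,c$ at $w=u$ instead. Then $\EE G''(\ip us)=a$, so the matrix in \eqref{eq:fastica} is $M=(a-c)U$. For large $q$ we have $a>c$, and $U$ is a fixed point.

Let $X$ be tangent to the orthogonal group at $U$. Each row $x$ of $X$ is orthogonal to the corresponding row $u$. The function $w\mapsto\EE G''(\ip ws)$ is $C^1$, since $G'''$ is continuous and bounded. By symmetry, its gradient at $u$ is parallel to $u$. The derivative of this row of $M$ is therefore
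\[
ax-\nabla^2F(u)x=(a-b)x^1 .
\]
Thus the derivative of $M$ is $(a-b)P_SX$. The derivative of the polar factor at $(a-c)U$ is $P_T/(a-c)$. So the Jacobian of \eqref{eq:fastica} is $\frac{a-b}{a-c}P_TP_SP_T$. By \eqref{eq:angle}, its norm is at most
\[
\frac{a-b}{a-c}\cdot\frac{1+\eta}{2}\longrightarrow\frac{\nu-1}{2}<1.\qedhere
\]
\end{proof}

\subsection{Instability of Diffuse Critical Points for $\nu>3$}

\begin{proof}[Proof of Theorem \ref{thm:power}(b)]
Consider any sequence of $\delta$-diffuse critical points $W$, of arbitrary dimensions, with $\delta\to0$. It suffices to show that their Hessians eventually have a negative eigenvalue.

Criticality means that $\nabla F(w_i)$ is row $i$ of $W^{-T}$, so $\ip{w_i}{\nabla F(w_i)}=1$. By part 3 of Lemma \ref{lem:derivatives}, $\norm{w_i}\to\sigma_*$ uniformly in $i$. Hence $\max_{ij}|W_{ij}|\to0$. Put
\[
a_i=a(w_i),\qquad\varepsilon_{ij}=1-c_j(w_i)/a_i,\qquad\varepsilon=\max_{i,j}\varepsilon_{ij},
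\]
and fix $\lambda\in(2,\bar\nu-1)$. By part 2, far enough along the sequence we have $\varepsilon_{ij}\ge0$ and $b_j(w_i)/a_i\le1-\lambda\varepsilon_{ij}$ for all $i,j$. Also, $\varepsilon>0$ and $\varepsilon\to0$.

Let $D=\diag(\sqrt{a_i})$ and $R=DW$. Criticality becomes
\begin{equation}\label{eq:dual}
(R^{-T})_{ij}=(1-\varepsilon_{ij})R_{ij}.
\end{equation}
Each row of $R$ has inner product $1$ with the same row of $R^{-T}$, and the same holds for columns. Every row and column of $R$ therefore has squared norm at most $(1-\varepsilon)^{-1}$. By part 1, the second derivative of $L$ in the direction $D^{-1}X$ is at most
\begin{equation}\label{eq:upper}
\norm X^2-\lambda\sum_{i,j}\varepsilon_{ij}X_{ij}^2+\tr\big((R^{-1}X)^2\big).
\end{equation}

Choose $(i,j)$ with $\varepsilon_{ij}=\varepsilon$, and take $X=e_ie_j^T-Re_je_i^TR$, where $e_i,e_j$ are coordinate vectors. Direct multiplication gives
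\begin{align*}
X_{ij}&=1-R_{ij}^2,\\
\norm X^2&=1-2R_{ij}^2+\norm{Re_j}^2\norm{R^Te_i}^2\le1-2R_{ij}^2+(1-\varepsilon)^{-2},\\
\tr\big((R^{-1}X)^2\big)&=(R^{-T})_{ij}^2+R_{ij}^2-2\le2R_{ij}^2-2,
\end{align*}
where the last step uses \eqref{eq:dual}. Since $R_{ij}\to0$, expression \eqref{eq:upper} is at most
\[
(1-\varepsilon)^{-2}-1-\lambda\varepsilon(1-R_{ij}^2)^2=(2-\lambda+o(1))\,\varepsilon,
\]
which is eventually negative.
\end{proof}

\section{Stable Sources and Mutual Information}

This section proves Theorem \ref{thm:stable}. For symmetric $\alpha$-stable sources, $\ip ws$ has the law of $\norm w_\alpha s_1$. Consequently
\begin{equation}\label{eq:stable}
\MI(W)=\sum_i\log\norm{w_i}_\alpha-\log|\det W|,\qquad L(W)=\MI(W)+\sum_i\Lambda(\norm{w_i}_\alpha),
\end{equation}
where $\Lambda(t)=\EE G(ts_1)-\log t$, provided that this is finite. The function $\MI$ is invariant under rescaling of the rows.

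\begin{lemma}[Spurious minima for $\alpha>1$]\label{lem:stableyes}
If $U$ is $\eta$-rigid and $1+\eta<\alpha<2$, then $U$ is a local minimum of $\MI$, strict up to rescaling of the rows.
\end{lemma}

\begin{proof}
Let $f(w)=\log\norm w_\alpha$, let $u$ be a row of $U$, and put $y=x^1+x^2$. Then
\[
f(u+x)=f(u+y)+\frac1\alpha\log\left(1+\frac{\norm{x^0}_\alpha^\alpha}{\norm{u+y}_\alpha^\alpha}\right).
\]
Since $\alpha<2$, for any fixed $a$ the last term is at least $\frac a2\norm{x^0}^2$ when $x$ is small enough. The first term is smooth near $y=0$, with
\[
f(u+y)=f(u)+\ip uy+\frac{\alpha-1}{2}\norm y^2-\frac\alpha2\ip uy^2+O(\norm y^3).
\]
So \eqref{eq:expansion} holds with $c=1$, $b=\alpha-1$, $r=-1$ and arbitrarily large $a$. As $b>\eta$, condition \eqref{eq:criterion} holds for large $a$. By Lemma \ref{lem:criterion}, $U$ is a strict local minimum on the slice $X^2=0$. Dividing row $i$ by $\ip{w_i}{u_i}$ maps a neighborhood of $U$ continuously into this slice and preserves $\MI$.
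\end{proof}

Lemma \ref{lem:rigid} now gives a spurious minimum for every $\alpha>1$, and Section \ref{sec:seven} gives one in dimension seven for $\alpha>7/4$. These minima are far from optimal. For $d=q^2/2$ we have $\MI(U_q)=d(\frac1\alpha-\frac12)\log q$. This exceeds half of $d(\frac1\alpha-\frac12)\log d$, which bounds $\MI$ on the whole orthogonal group.

We turn to the converse. For $\alpha=1$, the function $\MI$ in \eqref{eq:stable} coincides with the minimum range criterion for bounded sources, which is known to have no spurious minima \cite{PV06}. We include a short proof of that case too.

\begin{lemma}[No spurious minima for $\alpha\le1$]
If $\alpha\le1$, then in every dimension each local minimum of $\MI$ is separating.
\end{lemma}

\begin{proof}
Let $W$ be a local minimum. Suppose first that $\alpha<1$ and that $w_i$ has at least two nonzero entries. The determinant is linear in row $i$. So there is $x\ne0$, supported within the support of $w_i$, such that the determinant is constant along $w_i+tx$. The function $t\mapsto\sum_j|W_{ij}+tx_j|^\alpha$ is strictly concave near $0$, which contradicts minimality.

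Now let $\alpha=1$, and normalize so that $\norm{w_i}_1=1$. Let $\mathcal F_i$ be the face of the $\ell_1$ unit ball that contains $w_i$ in its relative interior. In affine coordinates on the faces, the determinant on $\prod_i\mathcal F_i$ is affine in each coordinate separately, and hence harmonic. It has an interior local extremum at $W$, so it is a nonzero constant. Every choice of one vertex from each face therefore gives an invertible matrix. This forces the $d$ row supports to be pairwise disjoint, so each is a singleton.
\end{proof}

\subsection{Light Tails in Dimension Seven}

Fix $\alpha\in(7/4,2)$, $U=U_{\rm Fano}$ and $G=\log\cosh$. The function $\Lambda$ in \eqref{eq:stable} is finite and strictly convex, and it tends to infinity at $0$ and at $\infty$. Choose $\sigma$ so that $\norm{\sigma u_i}_\alpha$ minimizes $\Lambda$. By Lemma \ref{lem:stableyes}, $\sigma U$ is a strict local minimum of $L$.

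Write $s_j=\sqrt{V_j}Z_j$. Then $\EE V_j^{1/2}<\infty$ because $\EE|s_j|<\infty$, and $\EE V_j^{-1/2}<\infty$ because stable densities are bounded. For $n\ge1$, define sources of bounded scale by
\[
s_j^{(n)}=\sqrt{\min(V_j,n)}\,Z_j .
\]
We claim that the corresponding objectives $L_n$ and $\MI_n$ are continuous and converge to $L$ and $\MI$, uniformly on compact sets of invertible matrices. For $L_n$, this holds because $G$ is Lipschitz and $\EE|s_j^{(n)}-s_j|\to0$.

For $\MI_n$, condition on the $V_j$. The variable $\ip w{s^{(n)}}$ is then normal with variance $Q=\sum_jw_j^2\min(V_j,n)$, and its density at $y$ is at most a constant times $\min(Q^{-1/2},Q^{1/2}y^{-2})$. For $w$ in a compact set that avoids $0$, we have
\[
Q^{-1/2}\le C_1\sum_j(1+V_j^{-1/2}),\qquad Q^{1/2}\le C_1\sum_jV_j^{1/2}.
\]
The unconditional densities $p_{n,w}$ are therefore bounded by $C_2/(1+y^2)$. By dominated convergence, they converge pointwise to the density of $\ip ws$ along any sequence $(n,w_n)$ with $w_n\to w$. Since $|p_{n,w}\log p_{n,w}|\le C_3(1+y^2)^{-3/4}$, the entropies converge as well. The same bounds give continuity in $w$ for fixed $n$. This proves the claim.

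Take a small closed ball around $\sigma U$ on whose boundary $L>L(\sigma U)$. For large $n$, the minimum of $L_n$ over this ball is attained in its interior. The ball contains no separating matrix, so this is a spurious local minimum. For $\MI_n$, apply the same argument around $U$ in the slice $X^2=0$, and then use invariance under row scaling. This completes the proof of Theorem \ref{thm:stable}.

\section{Log-Concave Sources}

We now add a steep convex term to the negative log-density. This barely changes the sources, but the new term dominates the loss of a sum of many of them.

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
Restrict $p_0$ to a large symmetric interval, normalize it, and convolve it with $\mathcal N(0,\tau)$ for a small $\tau>0$. This gives a smooth, positive, even, log-concave density $p_1=e^{-G_1}$ with $\norm{p_1-p_0}_{L^1}<\delta/2$. The function $p_1(y)e^{y^2/(2\tau)}$ is a Laplace transform of a positive measure, and so it is log-convex. Hence $0\le G_1''\le1/\tau$.

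The cumulant generating function $K$ of $p_1$ is $\tau t^2/2$ plus that of a bounded nonconstant variable. Thus $K''\ge\tau$, $K''(0)>\tau$, and $K'(t)/t\to\tau$ as $t\to\infty$. Fix $t>0$ with $\tau K''(0)>(K'(t)/t)^2$. We can then fix constants $a'>b'>0$ such that
\begin{equation}\label{eq:ab}
a'b'>1,\qquad a'<\frac{tK''(0)}{K'(t)},\qquad b'<\frac{t\tau}{K'(t)}.
\end{equation}

For a large power of two $q$, put $T=q^{3/4}$ and $\varepsilon_q=e^{-qK(t)/2}$. For $0\le\varepsilon\le\varepsilon_q$, define the even log-concave density
\[
p(y)\propto\exp\big(-G_1(y)-\varepsilon\cosh(Ty)\big),
\]
and let $\tilde K$ be its cumulant generating function. For each $y$, we have $\varepsilon\cosh(Ty)\le e^{T|y|-qK(t)/2}\to0$ as $q\to\infty$. By dominated convergence, $p\to p_1$ in $L^1$, and $\tilde K,\tilde K',\tilde K''$ converge to $K,K',K''$ at $0$ and at $t$. These limits are uniform in $\varepsilon\in[0,\varepsilon_q]$.

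With sources of density $p$ and $G=-\log p$, the row objective is, up to a constant,
\begin{equation}\label{eq:twoparts}
F(w)=\EE\,G_1(\ip ws)+\varepsilon\exp\Big(\sum_j\tilde K(Tw_j)\Big).
\end{equation}
Let $u$ be a row of $U_q$. Put $\sigma=tq^{-1/4}$ and $w=\sigma u$, so that the nonzero entries of $w$ are $\pm t/T$. With $Y=\ip ws$ and $N=\varepsilon e^{q\tilde K(t)}$,
\[
\ip w{\nabla F(w)}=\EE[YG_1'(Y)]+Nqt\tilde K'(t).
\]
The first term lies between $0$ and $\sigma^2\tilde K''(0)/\tau$, so it tends to $0$. The second term vanishes at $\varepsilon=0$, and at $\varepsilon=\varepsilon_q$ it tends to infinity with $q$. Both terms are continuous in $\varepsilon$. For large $q$ we can therefore choose $\varepsilon$ so that their sum equals $1$. For this choice, $Nqt^2\to t/K'(t)$.

By symmetry, $\nabla F(w)$ is parallel to $w$. Hence $\nabla F(w)=cw$, where $c=\sigma^{-2}=T^2/(qt^2)$. The first term of \eqref{eq:twoparts} is convex, and differentiating the second gives
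\[
\nabla^2F(w)\succeq NT^2\diag\big(\tilde K''(Tw_j)\big)=c\,Nqt^2\diag\big(\tilde K''(Tw_j)\big).
\]
By \eqref{eq:ab}, for large $q$ the diagonal entries on the right exceed $a'c$ off the support of $u$ and exceed $b'c$ on it. Thus \eqref{eq:expansion} holds with $a=a'c$, $b=b'c$ and $r=0$. Condition \eqref{eq:criterion} becomes
\[
a'b'-1>2q^{-1/4}(a'-b'),
\]
which holds for large $q$. By Lemmas \ref{lem:criterion} and \ref{lem:rigid}, $\sigma U_q$ is a local minimum with positive definite Hessian. It is $q^{-1/2}$-diffuse, and $\norm{p-p_0}_{L^1}<\delta$ for large $q$.
\end{proof}

\section{Conclusion}

Symmetry, unimodality and exact knowledge of the source density do not guarantee that the local minima of the ICA likelihood are separating. Adding super-Gaussianity or log-concavity does not guarantee it either. For power-law scale mixtures, arbitrarily diffuse minima exist when $2<\nu<3$ and are excluded when $\nu>3$. For stable sources, mutual information has spurious minima exactly when $1<\alpha<2$. Two questions remain:
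\begin{itemize}
\item Size of the basins. Is there a super-Gaussian source law for which randomly initialized Infomax fails with probability tending to one as $d$ grows?
\item Smallest dimension. Seven i.i.d.\ Gaussian scale mixtures suffice to create a spurious minimum of Infomax or of mutual information. What is the least number that does?
\end{itemize}

\appendix
\section{Derivatives and Asymptotics for Lemma \ref{lem:derivatives}}\label{app:derivatives}

\begin{proof}[Proof of Lemma \ref{lem:derivatives}]
\emph{Part 1.} Since $G''$ is bounded and continuous and $v<\infty$, the function $F$ is $C^2$. Its derivatives are $\partial_jF=\EE[s_jG'(\ip ws)]$ and $\partial_j\partial_lF=\EE[s_js_lG''(\ip ws)]$. Substitute
\[
G'(y)=\int_0^\infty\frac{\sin\omega y}{\omega}\rho(\omega)\,d\omega,\qquad G''(y)=\int_0^\infty\cos(\omega y)\rho(\omega)\,d\omega .
\]
Differentiating the identity $\EE\cos\ip zs=e^{-\sum_j\psi(z_j)}$ gives
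\begin{align*}
\EE[s_j\sin\ip zs]&=\psi'(z_j)\prod_i\chi(z_i),\\
\EE[s_js_l\cos\ip zs]&=\big(\mathbf 1_{j=l}\,\psi''(z_j)-\psi'(z_j)\psi'(z_l)\big)\prod_i\chi(z_i).
\end{align*}
Taking $z=\omega w$ yields the stated formulas. All the integrals converge absolutely. Indeed, $|\chi''|\le v$ and $|\chi'(t)|\le v|t|$, and Cauchy--Schwarz gives
\[
\frac{\chi'(t)^2}{\chi(t)}\le\EE\big[V^2t^2e^{-Vt^2/2}\big]\le v .
\]

\emph{Part 2.} Define
\[
\beta(t)=\chi(t)\big(v-\psi''(t)\big),\qquad\gamma(t)=\chi(t)\big(v-\psi'(t)/t\big).
\]
These functions are even, and they are bounded by the estimates above. We have
\begin{equation}\label{eq:difference}
a(w)-b_j(w)=\int_0^\infty\rho(\omega)\beta(\omega w_j)\prod_{l\ne j}\chi(\omega w_l)\,d\omega,
\end{equation}
and the same formula with $\gamma$ in place of $\beta$ gives $a(w)-c_j(w)$. For $t>0$, let
\[
\ell(t)=\begin{cases}t^{\nu-2},&\nu<4,\\ t^2\log(e+1/t),&\nu=4,\\ t^2,&\nu>4.\end{cases}
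\]
The function $\ell$ is increasing and $\ell(t)/t^2$ is nonincreasing. Hence $\ell(\omega t)\le(1+\omega^2)\ell(t)$. Also, $\ell(\omega t)/\ell(t)\to\omega^{\bar\nu-2}$ as $t\downarrow0$.

We claim that $\beta(t)\sim\kappa\ell(t)$ as $t\downarrow0$, for some $\kappa>0$. Put $D(t)=v+\chi''(t)=\EE[s_1^2(1-\cos ts_1)]$. Then
\[
\beta(t)=D(t)+v(\chi(t)-1)-\frac{\chi'(t)^2}{\chi(t)}=D(t)-\tfrac32v^2t^2+o(t^2).
\]
There are three cases.
\begin{itemize}
\item If $\nu<4$, we use that $p(y)|y|^{1+\nu}$ is bounded, which follows from unimodality and the tail assumption. A change of variables and dominated convergence give
\[
D(t)/t^{\nu-2}\to C\int_\RR|y|^{1-\nu}(1-\cos y)\,dy\in(0,\infty).
\]
\item If $\nu=4$, we split the expectation at $|s_1|=1/t$. This gives
\[
D(t)=\tfrac12t^2\,\EE\big[s_1^4;\,|s_1|\le1/t\big]+O(t^2)\sim Ct^2\log(1/t).
\]
\item If $\nu>4$, then $\beta(t)/t^2\to\frac12(\EE s_1^4-3v^2)=\frac32\mathrm{Var}(V)>0$.
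\end{itemize}
This proves the claim. Since $\psi'(t)/t=\int_0^1\psi''(\theta t)\,d\theta$, it follows that $\gamma(t)\sim\kappa\ell(t)/(\bar\nu-1)$. As $\beta$ and $\gamma$ are bounded, both are $O(\ell)$ on all of $(0,\infty)$.

Now let $\norm w\to\sigma$ and $\norm w_\infty\to0$, and choose any indices $j$ with $w_j\ne0$. Since $\psi(t)\sim vt^2/2$ at $0$, the product in \eqref{eq:difference} tends to $e^{-v\sigma^2\omega^2/2}$. It also lies in $[0,1]$. Dominated convergence, with a multiple of $(1+\omega^2)\rho(\omega)$ as the bound, gives
\[
\frac{a(w)-b_j(w)}{\ell(|w_j|)}\longrightarrow\kappa\int_0^\infty\rho(\omega)\,\omega^{\bar\nu-2}e^{-v\sigma^2\omega^2/2}\,d\omega>0 .
\]
The corresponding limit for $a(w)-c_j(w)$ is this number divided by $\bar\nu-1$. The indices were arbitrary, so both limits are uniform in $j$. In the same way,
\[
a(w)\longrightarrow v\int_0^\infty\rho(\omega)e^{-v\sigma^2\omega^2/2}\,d\omega=v\,\EE G''(\sigma\sqrt vZ)>0 .
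\]

\emph{Part 3.} Let $\varphi(y)=yG'(y)$ and $Y=\ip us$. Then $m_u(\sigma)=\EE\varphi(\sigma Y)$, and $Y\ne0$ almost surely. By admissibility, $m_u'(\sigma)=\EE[Y\varphi'(\sigma Y)]>0$. Differentiation under the expectation is justified by $|\varphi'(y)|\le2\norm{G''}_\infty|y|$. The function $m_u$ increases from $0$ to $\sup\varphi>1$, so $\sigma(u)$ exists and is unique.

Fix $\sigma$ and let $\norm u_\infty\to0$. Parts 1 and 2, together with Gaussian integration by parts, give
\[
m_u(\sigma)=\sigma^2\sum_jc_j(\sigma u)u_j^2\longrightarrow\sigma^2v\,\EE G''(\sigma\sqrt vZ)=\EE\varphi(\sigma\sqrt vZ).
\]
The limit is also strictly increasing in $\sigma$, and it equals $1$ at a unique point $\sigma_*$. Pointwise convergence on both sides of $\sigma_*$ and monotonicity of $m_u$ imply that $\sigma(u)\to\sigma_*$.
\end{proof}

\end{document}
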